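# Prescribed Learning and the Number of U-Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Stephan and Ye studied which indexed families can be learnt under a given constraint in every hypothesis space. For non U-shaped, decisive, monotonic and dual monotonic learning they obtained only partial conditions. We show that, for effectively ranked learnable families, the number of U-shapes that a hypothesis space can force is exactly a topological rank of the family. For example, a change of indexing can force $d-2$ U-shapes, and no more, on the subspaces of $\mathbb Q^d$. For automatic families this number is computable. For arbitrary indexed families, prescribed non U-shaped learnability and prescribed decisive learnability are $\Pi^0_4$-complete, so they have no characterization of the form of Angluin's tell-tale condition. Nor do they reduce to uniform learning with finite advice. In contrast, we give explicit characterizations of prescribed monotonic and dual monotonic learnability.

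## 1 Introduction

In Gold's model of inductive inference [9], a learner reads the elements of an unknown language and has to converge to an index for it. Angluin [1] characterized the learnable indexed families by finite tell-tale sets. Lange and Zeugmann [16] found that, once the intermediate conjectures are constrained, learnability depends on the hypothesis space. Jain, Stephan and Ye [13] therefore investigated *prescribed* learning, where a suitable learner must exist for every hypothesis space covering the family. See [11] for a survey.

They characterized prescribed finite and strong-monotonic learning, and also prescribed conservative learning among the exactly conservatively learnable families. For monotonic and dual monotonic learning they found necessary conditions. For non U-shaped learning, which forbids abandoning a correct hypothesis, they gave a sufficient condition, namely finite learnability, and separating examples.

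Whether U-shapes can be avoided is a basic question of the field, motivated by their occurrence in child language acquisition [6]. They can always be avoided in explanatory learning with an acceptable numbering [3]. The present work determines what happens when the hypothesis space is imposed.

- The number of U-shapes which can be forced equals the *inclusion rank* of the family, provided that the family is learnable and effectively ranked (Section 2).
- Every family with a decidable first-order theory is effectively ranked. For automatic families the number can be computed (Section 3).
- For arbitrary indexed families it is $\Pi^0_4$-hard even to distinguish those where no U-shape can be forced from those where unboundedly many can be forced. Prescribed non U-shaped learnability is $\Pi^0_4$-complete (Section 4).
- Prescribed monotonic and dual monotonic learnability have explicit $\Sigma^0_3$ characterizations, valid for all indexed families (Section 5).

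Cantor–Bendixson derivatives were used to count mind changes by Apsītis [2] and by Luo and Schulte [17]. Our rank follows that idea, with a derivative which combines the Cantor topology with inclusion. Beros [4] determined the arithmetical complexity of several learning criteria for a fixed acceptable numbering. The closest relatives of our completeness theorem lie outside learning theory. They are Friedberg's work on Banach–Mazur functionals [8] and the $\Pi^0_4$-completeness of computable categoricity for algebraic fields [10].

Notation from recursion theory follows [18]. Thus $\varphi_0,\varphi_1,\ldots$ is an acceptable numbering, $W_e$ is the domain of $\varphi_e$, $\mathbb K$ is the halting problem and $\langle\cdot,\cdot\rangle$ is a pairing function. Sets are identified with their characteristic sequences, and $X{\upharpoonright}n$ is the prefix of $X$ of length $n$. For a binary string $\alpha$, let $\alpha^+=\{x<|\alpha|:\alpha(x)=1\}$. The closure $\mathrm{cl}(\mathcal C)$ of a class $\mathcal C$ consists of the sets all of whose prefixes are extended by members of $\mathcal C$.

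Let $\mathrm{SEQ}(L)=(L\cup\{\#\})^*$, and let $\mathrm{content}(\sigma)$ be the set of numbers occurring in $\sigma$. A *text* for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ containing every element of $L$. Its initial segment of length $t$ is $T[t]$.

**Definition 1.** An *indexed family* is a class $\mathcal L=\{L_0,L_1,\ldots\}$ given with a decision procedure for "$x\in L_i$". A *hypothesis space* for $\mathcal L$ is an indexed family $\mathcal H=\{H_0,H_1,\ldots\}\supseteq\mathcal L$. It is *class-preserving* if it contains no other sets. A *tell-tale* for $L\in\mathcal L$ is a finite $D\subseteq L$ such that no $A\in\mathcal L$ satisfies $D\subseteq A\subsetneq L$.

A *learner* is a total recursive function $M:\mathrm{SEQ}(\mathbb N)\to\mathbb N\cup\{?\}$. Its outputs other than ? are its *conjectures*. It *learns* $\mathcal L$ in $\mathcal H$ if, on every text for every $L\in\mathcal L$, it converges to some $j$ with $H_j=L$.

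In the following conditions, $j=M(\sigma)$ and $j'=M(\sigma\tau)$ range over conjectures. The learner is

- *conservative* if $\mathrm{content}(\sigma\tau)\subseteq H_j$ implies $H_{j'}=H_j$;
- *strong-monotonic* if $H_j\subseteq H_{j'}$;
- *monotonic* if $H_j\cap L\subseteq H_{j'}$ whenever $L\in\mathcal L$ and $\sigma\tau\in\mathrm{SEQ}(L)$;
- *dual monotonic* if $H_{j'}\subseteq H_j\cup L$ whenever $L\in\mathcal L$ and $\sigma\tau\in\mathrm{SEQ}(L)$.

It is *decisive* if it never returns to a set which it has abandoned.

For a property $I$ of learners, $\mathcal L$ is *prescribed $I$ learnable* if it has an $I$ learner in every hypothesis space. It is *uniformly $I$ learnable* if such a learner can be computed from a decision procedure for the space [13].

**Definition 2.** Let $M$ learn $\mathcal L$ in $\mathcal H$. A *U-shape* of $M$ on a text for $L\in\mathcal L$ is a pair of successive conjectures of which the first is correct for $L$ and the second is not. Let $u(\mathcal L,\mathcal H)$ be the least $k$ such that some learner for $\mathcal L$ in $\mathcal H$ has at most $k$ U-shapes on each text for a member of $\mathcal L$. It is $\infty$ if there is no such $k$. Let
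$$u(\mathcal L)=\sup\{u(\mathcal L,\mathcal H):\mathcal H\text{ is a hypothesis space for }\mathcal L\}.$$
Thus $\mathcal L$ is prescribed non U-shaped learnable iff $u(\mathcal L)=0$.

**Remark 3.** We use the following known facts.

- Every member of a learnable class has a tell-tale [1].
- A class is prescribed decisively learnable iff $u(\mathcal L)=0$ [13, Theorem 15].
- In a class-preserving space, a learner for the class is conservative iff it has no U-shapes [13, Theorem 12 and its proof].
- Finite classes are prescribed strong-monotonically learnable [13, Theorem 17], so they have $u(\mathcal L)=0$.

Unless stated otherwise, $\mathcal L$ is infinite. The least indices of the sets in a hypothesis space form an r.e. set. Enumerating them gives a one-one indexing of the same sets, whose indices can be translated back effectively. So we may assume that the indexing of $\mathcal L$ is one-one and, when constructing learners, that $\mathcal H$ is one-one.

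Let $M_0,M_1,\ldots$ be an acceptable numbering of the partial-recursive functions from $\mathrm{SEQ}(\mathbb N)$ to $\mathbb N\cup\{?\}$. We repeatedly use the following observation.

$(*)$ If $M$ learns $L$ and $\sigma\in\mathrm{SEQ}(L)$, then $M(\sigma\tau)$ is an index of $L$ for some $\tau\in\mathrm{SEQ}(L)$.

All our upper bounds on U-shapes come from the next lemma.

**Lemma 4.** *Let $\mathcal H$ be a one-one hypothesis space for $\mathcal L$. Suppose that a recursive relation "$j$ is eligible on $\sigma$" satisfies the following for every text $T$ for every $L\in\mathcal L$.*

(a) *The index of $L$ is eligible on $T[t]$ for almost all $t$. There are at most $k$ numbers $t$ such that it is eligible on $T[t]$ but not on $T[t+1]$.*

(b) *Every other index is eligible on $T[t]$ for only finitely many $t$.*

*Then $u(\mathcal L,\mathcal H)\le k$, by a learner which conjectures only eligible indices.*

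**Proof.** On $T[t]$ the learner repeats its previous output if that is an eligible index. Otherwise it outputs the least eligible $j\le t$, or ? if there is none. Eventually the correct index is always the least eligible one. A wrong conjecture held at that time is later dropped by (b), so the learner converges correctly. By (a), it drops the correct index at most $k$ times. ∎

## 2 Non U-Shaped Learning

A learner has inspected only a finite part of a hypothesis when it conjectures it. Beyond that part, the hypothesis may turn out to be a proper superset of the target and yet remain a possible target itself. The following derivative measures how often this can be repeated.

**Definition 5.** Let $\mathcal L^{(0)}=\mathcal L$. A binary string $\alpha$ is *$k$-live* if some $A\in\mathcal L^{(k)}$ extends it. It is *$k$-critical* if it is extended by sets
$$B\in\mathcal L\quad\text{and}\quad X\in\mathrm{cl}(\mathcal L^{(k)})\quad\text{with}\quad B\subsetneq X.$$
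Let $\mathcal L^{(k+1)}$ consist of the members of $\mathcal L$ all of whose prefixes are $k$-critical. By induction, $\mathcal L^{(k+1)}\subseteq\mathcal L^{(k)}$. The *inclusion rank* $\mathrm{rk}(\mathcal L)$ is the least $k$ such that $\mathcal L^{(k+1)}$ is finite, and $\infty$ if there is none.

**Definition 6.** The family $\mathcal L$ is *effectively ranked* if it is decidable, uniformly in $\alpha$ and $k$, whether $\alpha$ is $k$-live and whether it is $k$-critical, and if in the positive cases one can compute decision procedures for witnesses $A$, respectively $B$ and $X$.

**Theorem 7.** *If $\mathcal L$ is effectively ranked and each of its members has a tell-tale, then*
$$u(\mathcal L)=\mathrm{rk}(\mathcal L).$$
*This value is attained by a hypothesis space contained in $\mathrm{cl}(\mathcal L)$.*

**Proof.** *Upper bound.* Let $k=\mathrm{rk}(\mathcal L)$ be finite and let $\mathcal H$ be one-one. Fix the indices of the finitely many $E\in\mathcal L^{(k+1)}$, and a tell-tale $D_E$ for each. Given $\sigma$, put $C=\mathrm{content}(\sigma)$ and $t=|\sigma|$.

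The index of $E\in\mathcal L^{(k+1)}$ is eligible if $D_E\subseteq C\subseteq E$. Any other $j$ is eligible if there are $m\le k$ and a prefix $\alpha$ of $H_j{\upharpoonright}t$ such that
$$\alpha^+\subseteq C\subseteq H_j,\qquad \alpha\text{ is not $m$-critical},\qquad H_j{\upharpoonright}t\text{ is $m$-live}.$$

We check the conditions of Lemma 4 on a text for $L\in\mathcal L$. Condition (a) is clear if $L\in\mathcal L^{(k+1)}$. Otherwise $L\in\mathcal L^{(m)}-\mathcal L^{(m+1)}$ for some $m\le k$. All prefixes of $L$ are then $m$-live and one of them is not $m$-critical, so the index of $L$ is almost always eligible. It can lose eligibility only at a time $t$ at which, for some $m'\le k$, the string $L{\upharpoonright}t$ is $m'$-live and $L{\upharpoonright}(t+1)$ is not. This happens at most once for each $m'$, and never for $m'=0$. So (a) holds.

For (b), let $j$ be eligible infinitely often. Then $L\subseteq H_j$. If $H_j\in\mathcal L^{(k+1)}$, its tell-tale is contained in $L$, so $L=H_j$. Otherwise some $m$ is used infinitely often, which gives $H_j\in\mathrm{cl}(\mathcal L^{(m)})$. Take a string $\alpha$ used with this $m$. Since $\alpha^+\subseteq L\subseteq H_j$, both $L$ and $H_j$ extend $\alpha$. As $\alpha$ is not $m$-critical, $L=H_j$.

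*Lower bound.* Assume $\mathrm{rk}(\mathcal L)\ge1$. We build $\mathcal H$ by a finite injury construction, and refer to its indices as *rows*. Each row has a *guide*, which is a recursive set in $\mathrm{cl}(\mathcal L)$. Initially row $\langle i,n\rangle$ has guide $L_i$. At the start of stage $s$, every row is defined below $s$ and agrees there with its guide. During the stage finitely many guides may change. At its end, $H_j(s)$ receives the value at $s$ of the guide of $j$.

List the pairs $(e,k)\in\mathbb N^2$ with $1\le k\le\mathrm{rk}(\mathcal L)$ as requirements $q=0,1,\ldots$. Requirement $q=(e,k)$ aims to force $k$ U-shapes on $M_e$. It keeps a finite set $Q$ of captured rows, a sequence $\sigma$ and a counter $m$. It starts at Step 0 with $Q$ and $\sigma$ empty and $m=k$. In each step, $s$ is the current stage and searches are limited to $s$ computation steps.

*Step 0.* Wait for a $k$-live string $\alpha$ of length $s$ which differs from $L_i{\upharpoonright}s$ for all $i\le q$, and from $H_j{\upharpoonright}s$ for all rows $j$ captured so far by any $q'<q$. Compute $A\in\mathcal L^{(k)}$ extending $\alpha$. Go to Step 1.

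*Step 1.* Wait for $\tau\in\mathrm{SEQ}(A)$ such that all numbers in $\sigma\tau$ are below $s$ and $M_e(\sigma\tau)$ is a row $j$ with $H_j{\upharpoonright}s=A{\upharpoonright}s$. Capture $j$ by adding it to $Q$, and replace $\sigma$ by $\sigma\tau$. As $A\in\mathcal L^{(m)}$, we can compute extensions $B\subsetneq X$ of $A{\upharpoonright}s$ with $B\in\mathcal L$ and $X\in\mathrm{cl}(\mathcal L^{(m-1)})$. Make $X$ the guide of all rows in $Q$. Go to Step 2.

*Step 2.* Wait for $\tau\in\mathrm{SEQ}(B)$ such that all numbers in $\sigma\tau$ are below $s$ and $M_e(\sigma\tau)$ is a row $j'$ with $H_{j'}{\upharpoonright}s\ne X{\upharpoonright}s$. Replace $\sigma$ by $\sigma\tau$. Compute a new $A\in\mathcal L^{(m-1)}$ extending $X{\upharpoonright}s$, and make it the guide of all rows in $Q$. Decrease $m$ by one. Stop if $m=0$, and otherwise go to Step 1.

At stage $s$, the least $q\le s$ whose wait is over performs its step. All larger requirements are then restarted, without resetting any guides. Note that $\sigma\in\mathrm{SEQ}(B)$ after Step 1, and $\sigma\in\mathrm{SEQ}(A)$ after Steps 0 and 2.

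The construction is effective, so $\mathcal H$ is an indexed family. Every prefix of a row is a prefix of a guide, so $\mathcal H\subseteq\mathrm{cl}(\mathcal L)$. By induction, each requirement acts finitely often.

We claim that $q$ never captures a row $\langle i,n\rangle$ with $i\le q$, nor a row previously captured by some $q'<q$. Argue by induction on stages. Any row which $q$ captures extends the string $\alpha$ of its latest Step 0. All captures by smaller requirements preceded that step, since they restart $q$. So those rows do not extend $\alpha$. At the time of that step, a row $\langle i,n\rangle$ with $i\le q$ either had never been captured and agreed with $L_i$, or had been captured by some $q'<i$. In both cases it does not extend $\alpha$. This proves the claim.

It follows that, for each $i$, only finitely many rows $\langle i,n\rangle$ are ever captured. Hence $\mathcal H\supseteq\mathcal L$.

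Now let $M_e$ learn $\mathcal L$ in $\mathcal H$, and consider $q=(e,k)$ after its last restart. By the claim, only $q$ changes the guides of the rows in $Q$. The wait in Step 0 ends: the number of excluded strings is bounded, while the number of $k$-live strings of length $s$ tends to infinity because $\mathcal L^{(k)}$ is infinite. The wait in Step 1 ends by $(*)$ for $A$. The wait in Step 2 ends by $(*)$ for $B$, since $B\ne X$.

So $q$ stops with some $A\in\mathcal L$ and $\sigma\in\mathrm{SEQ}(A)$. Every row found in Step 1 is an index of this final $A$. No row found in Step 2 is, because the string $X{\upharpoonright}s$ of that step is a prefix of the final $A$. Thus $M_e$ has at least $k$ U-shapes on every text for $A$ extending $\sigma$. Hence $u(\mathcal L,\mathcal H)\ge\mathrm{rk}(\mathcal L)$. ∎

**Remark 8.** Under the hypotheses of Theorem 7, $\mathcal L$ is *uniformly* learnable with at most $k$ U-shapes iff $\mathcal L^{(k+1)}$ is empty. If it is empty, the learner above uses no fixed indices and is obtained effectively. If it has a member $A$, run just one requirement, from Step 1 with this $A$ and $m=k+1$. By the recursion theorem it can be run against the learner synthesized for the very space being built.

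Moreover, if $\mathcal L^{(k+1)}$ is finite then $\mathcal L^{(k+2)}$ is empty. Indeed, each $E\in\mathcal L^{(k+1)}$ has a prefix which includes its tell-tale and separates it from the other members of $\mathcal L^{(k+1)}$, and this prefix is not $(k+1)$-critical. So for these families uniformity costs at most one more U-shape.

Each class in the next example is learnt without U-shapes in its natural indexing, by conjecturing the least member containing the data.

**Example 9.** (a) *For $d\ge2$, the class of subspaces of $\mathbb Q^d$ has $u(\mathcal L)=d-2$.*

(b) *For $d\ge1$, the class of subgroups of $\mathbb Z^d$ has $u(\mathcal L)=d-1$.*

(c) *The class of all finite sets has $u(\mathcal L)=\infty$.*

*In* (a) *and* (b) *the value is attained by a class-preserving space.*

**Proof.** In (a) and (b), finite generating sets are tell-tales. The members of dimension, respectively free rank, at most $r$ form a closed class. In particular $\mathcal L$ is closed, which gives the last assertion. Let $V_\alpha$ be the member generated by $\alpha^+$. If $\mathcal L^{(k)}$ is closed, then $\alpha$ is $k$-critical iff some member of $\mathcal L^{(k)}$ extends $\alpha$ and properly contains $V_\alpha$.

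(a) A subspace $V$ of dimension at most $d-2$ lies in infinitely many subspaces of dimension $\dim V+1$. Any two of these intersect in $V$, so each prefix of $V$ is extended by one of them. Thus a $0$-live string $\alpha$ is $0$-critical iff $\dim V_\alpha\le d-2$, or $\dim V_\alpha=d-1$ and $\alpha$ contains no $0$. By induction on $k\ge1$, the class $\mathcal L^{(k)}$ consists of the subspaces of dimension at most $d-1-k$, and a $0$-live $\alpha$ is $k$-critical iff $\dim V_\alpha\le d-2-k$.

(b) If $v$ lies outside the rational span of $V$, the groups $V+\mathbb Z\,nv$ converge to $V$ as $n\to\infty$. Also, $V$ has only finitely many overgroups of its own free rank, and they can be computed. By induction on $k$, the class $\mathcal L^{(k)}$ consists of the subgroups of free rank at most $d-k$. A $0$-live $\alpha$ is $k$-critical iff $V_\alpha$ has free rank below $d-k$, or has free rank $d-k$ and a proper overgroup of that free rank extending $\alpha$.

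In both cases $\alpha$ is $k$-live iff $V_\alpha$ extends $\alpha$ and belongs to $\mathcal L^{(k)}$. All these conditions are decidable, and witnesses are found by search. So Theorem 7 applies.

(c) Every string is $k$-live and $k$-critical for every $k$, with finite sets as witnesses, and every member is its own tell-tale. ∎

## 3 Automatic Families

The effectivity assumption of Theorem 7 holds for a broad range of families. Associate with $\mathcal L$ the two-sorted structure consisting of the ordered set of indices, the ordered set of elements and the relation $x\in L_i$.

**Lemma 10.** *If this structure has a decidable first-order theory, then $\mathcal L$ is effectively ranked. From the theory one can also decide whether all members have tell-tales, whether $\mathcal L^{(k)}$ is finite, and whether $\mathcal L^{(k)}=\mathcal L^{(k+1)}$.*

**Proof.** Each index and each element is definable. Suppose we have a formula for "$L_m\in\mathcal L^{(k)}$". By compactness, some $X\in\mathrm{cl}(\mathcal L^{(k)})$ extends a string $\beta$ and contains a set $Y$ iff

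$(\dagger)$ for every $n$, some member of $\mathcal L^{(k)}$ extends $\beta$ and contains all elements of $Y$ below $n$.

So $\alpha$ is $k$-critical iff there are $i$ and $x\notin L_i$ such that $L_i$ extends $\alpha$ and $(\dagger)$ holds for $\beta=\alpha$ and $Y=L_i\cup\{x\}$. This is a first-order condition, both for a fixed string $\alpha$ and for $\alpha=L_m{\upharpoonright}t$ with $m,t$ variables. Thus we effectively obtain a formula for $\mathcal L^{(k+1)}$, and can decide liveness and criticality.

The witnesses $A$, $B=L_i$ and $x$ are found by search. Then $X$ is computed bit by bit, by extending $\beta$ so that $(\dagger)$ remains true. The remaining questions are first-order as well: a tell-tale may be taken of the form $(L_i{\upharpoonright}t)^+$, and a subclass is finite iff its indices are bounded. ∎

An *automatic family* [12] is a class $\{L_w:w\in I\}$ of subsets of a regular domain $D$, where $I$ is regular and a finite automaton decides $x\in L_w$. The automaton reads $w$ and $x$ in parallel, with the shorter word padded. We may restrict $I$ to the regular set of length-lexicographically least indices, and we identify $I$ and $D$ with $\mathbb N$ in length-lexicographic order. The associated structure is automatic, so its theory is uniformly decidable [14].

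Hence "$u(\mathcal L)\le k$" is decidable for each $k$. To recognize the value $\infty$, we show that the derivatives stabilize. The argument, which counts finitely many automaton types, follows the idea of the rank bounds in [7, 15].

**Theorem 11.** *There is an algorithm which computes $u(\mathcal L)\in\mathbb N\cup\{\infty\}$ from the automata defining an automatic family $\mathcal L$.*

**Proof.** Output $0$ if $\mathcal L$ is finite, and $\infty$ if some member has no tell-tale. Otherwise consider $k=0,1,\ldots$ in turn. Output $k$ if $\mathcal L^{(k+1)}$ is finite, and output $\infty$ if it is infinite and equal to $\mathcal L^{(k)}$. This is effective by Lemma 10 and correct by Theorem 7. For termination we prove that $\mathcal L^{(k)}=\mathcal L^{(k+1)}$ for some $k$.

Take a complete deterministic automaton for $x\in L_w$. Let $\Gamma$ be the alphabet of pairs $(a,P)$, where $a$ is a letter or the padding symbol and $P$ is a set of states. For $\xi=(a_0,P_0)(a_1,P_1)\cdots\in\Gamma^\omega$, let $\pi(\xi)$ be the set of those $x\in D$ for which reading $a_0\cdots a_{|x|-1}$ in parallel with $x$ leads to a state in $P_{|x|}$.

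The map $\pi$ is continuous. Every $L_w$ is in its range: let the $a_\ell$ spell $w$ followed by padding, and let $P_\ell$ be the set of states from which the part of $w$ starting at position $\ell$, paired with padding, is accepted.

Let $Z_0=\pi^{-1}(\mathcal L)$. Let $\Delta$ be the set of pairs $(\xi,\ell)$ such that some member of $\mathcal L$ is a proper subset of $\pi(\xi)$ and agrees with it on all words shorter than $\ell$. Membership in $\Delta$ is preserved when $\ell$ decreases. Code $\ell$ as $1^\ell0^\omega$. The relation $x\in\pi(\xi)$ is $\omega$-regular, and $\omega$-regular relations are closed under Boolean operations and projection [5]. So $Z_0$ and $\Delta$ are $\omega$-regular. Define a decreasing sequence by
$$Z_{k+1}=\{\xi\in Z_0:\ \forall\ell\ \exists\eta\in\mathrm{cl}(Z_k)\ [\,\eta{\upharpoonright}\ell=\xi{\upharpoonright}\ell\text{ and }(\eta,\ell)\in\Delta\,]\}.$$

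We show by induction that $\pi(Z_k)=\mathcal L^{(k)}$. If this holds for $k$, compactness gives $\pi(\mathrm{cl}(Z_k))=\mathrm{cl}(\mathcal L^{(k)})$. Let $\xi\in Z_{k+1}$ have witnesses $\eta_\ell$. The sets $\pi(\eta_\ell)$, and their proper subsets supplied by $\Delta$, converge to $\pi(\xi)$. So $\pi(\xi)\in\mathcal L^{(k+1)}$. Conversely, for $L\in\mathcal L^{(k+1)}$ there are $\eta_\ell\in\mathrm{cl}(Z_k)$ with $(\eta_\ell,\ell)\in\Delta$ and $\pi(\eta_\ell)\to L$. Any cluster point $\xi$ of this sequence satisfies $\pi(\xi)=L$ and lies in $Z_{k+1}$.

For $v\in\Gamma^*$ put
$$Z_k^v=\{\xi:v\xi\in Z_k\},\qquad \Delta^v=\{(\xi,\ell):(v\xi,|v|+\ell)\in\Delta\}.$$
In the definition of $Z_{k+1}$ it suffices to consider $\ell\ge|v|$. Therefore the sets $Z_k^v$ arise from $Z_0^v$ and $\Delta^v$ by the same recursion. An $\omega$-regular set has only finitely many residuals, so there are only finitely many pairs $(Z_0^v,\Delta^v)$. Consequently there are only finitely many sequences $(Z_k^v)_{k\in\mathbb N}$.

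Choose $k$ so large that each of these sequences which ever becomes empty is empty at position $k$. Then $Z_k$ and $Z_{k+1}$ have the same finite prefixes, and hence the same closure. So $Z_{k+1}=Z_{k+2}$ and $\mathcal L^{(k+1)}=\mathcal L^{(k+2)}$. ∎

## 4 Arbitrary Indexed Families

Without an effectivity assumption, the rank no longer determines $u(\mathcal L)$. The families in the next theorem are unions of finite chains of nonempty finite sets, and sets from different chains carry different tags. Every member is isolated, so the rank is $0$. In the given indexing they are learnt by conjecturing exactly the data seen, as soon as that set is found in the family.

**Theorem 12.** *Let $P$ be a $\Pi^0_4$ set. From $z$ one can compute a one-one indexed family $\mathcal L$ of finite sets, given by canonical indices, with the following properties.*

(a) *If $z\in P$, then $u(\mathcal L)=0$. Moreover, in every class-preserving space, $\mathcal L$ has a learner which is both conservative and strong-monotonic.*

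(b) *If $z\notin P$, then $u(\mathcal L,\mathcal H)=\infty$ for some one-one class-preserving space $\mathcal H$. Moreover, $\mathcal L$ has no monotonic learner in $\mathcal H$.*

**Proof.** Cofiniteness of r.e. sets is $\Sigma^0_3$-complete [18]. So from $z$ we obtain a uniformly r.e. sequence $V_0,V_1,\ldots$ such that $z\in P$ iff every $V_n$ is cofinite.

The $n$-th part of $\mathcal L$ will support a bad indexing if $V_n$ is coinfinite. It must be harmless for the spaces given by $\varphi_0,\ldots,\varphi_{n-1}$, and for this purpose it guesses which of these functions are total.

Call $t\ge1$ an *$e$-stage* if the longest initial segment of $\{0,\ldots,t-1\}$ on which $\varphi_e$ converges within $t$ steps per input is longer than the corresponding segment for $t-1$. Then $\varphi_e$ is total iff there are infinitely many $e$-stages.

Split the odd numbers into consecutive finite sets $J_0,J_1,\ldots$ with $|J_s|=(s+1)^2+1$. For finite $G$, define a partial-recursive function $b_G$ as follows. On input $s$, wait until $\varphi_e(j,x)$ has converged for all $e\in G$ with $e\le s$, all $j\le s$ and all $x\in J_s$. Output the least $b\in J_s$ such that
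$$\{x\in J_s:\varphi_e(j,x)=1\}\ne\{b\}\quad\text{for all these }e,j. \tag{1}$$
At most $(s+1)^2$ values are excluded, so $b$ exists.

*The family.* A *block* is a tuple $a=(n,G,i,k)$ with $G\subseteq\{0,\ldots,n-1\}$ and $k\le i$. Give each block its own even number $c_a$, called its *tag*. Fix a recursive bijection $p$ from the pairs $(i,k)$ with $k\le i$ onto the even numbers. The block $a$ *expires* at the first stage $t$ such that

- $i$ is enumerated into $V_n$ within $t$ steps, or
- $t>i$ and $t$ is an $e$-stage for some $e<n$ with $e\notin G$.

Each block runs a separate process, which enumerates a chain $D_0\subsetneq D_1\subsetneq\cdots$ into $\mathcal L$. It first enumerates $D_0=\{c_a\}$ and lets $\sigma$ be empty. It then performs rounds $m=0,\ldots,i-1$, each consisting of two steps.

1. Search for $\tau\in\mathrm{SEQ}(D_m)$ with $M_k(\sigma\tau)=p(i,k)$. If it is found at stage $s$, compute $b_G(s)$, enumerate $D_{m+1}=D_m\cup\{b_G(s)\}$, and replace $\sigma$ by $\sigma\tau$.
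2. Search for $\tau\in\mathrm{SEQ}(D_m)$ such that $M_k(\sigma\tau)$ is a conjecture other than $p(i,k)$. If it is found, replace $\sigma$ by $\sigma\tau$.

At its stage $s$, the process stops if the block has expired by stage $s$. Otherwise it spends $s$ computation steps on the current search and completes at most one of the two steps. If a call of $b_G$ diverges, the process does nothing further.

Dovetailing all processes enumerates canonical indices for the members of $\mathcal L$ without repetition. Each block contributes finitely many members.

*Proof of* (a). Let all $V_n$ be cofinite, and let $\varphi_e$ decide a one-one hypothesis space $\mathcal H$. We claim that there is a recursive function $r$ such that
$$\text{if $H_j$ is a member of block $a$, then }\max H_j\le r(a,j). \tag{2}$$
Let $a=(n,G,i,k)$. There are three cases.

- *$e\in G$.* A member of the block meets $J_s$ in $\emptyset$ or in $\{b_G(s)\}$. For $s\ge\max\{e,j\}$, condition (1) rules out the second possibility for $H_j$. So take $r(a,j)=c_a+\max J_{\max\{e,j\}}$.
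- *$e<n$ and $e\notin G$.* Since $\varphi_e$ is total, the block expires. Find the stage $t$ at which it does so, and take $r(a,j)=c_a+\max J_t$.
- *$n\le e$.* Only finitely many such blocks have $i\notin V_n$. For these, use a finite table of bounds. All others expire and are treated as in the second case.

Declare $j$ eligible on $\sigma$ if $\sigma$ contains exactly one tag $c_a$ and
$$\mathrm{content}(\sigma)=\{x\in H_j:x\le r(a,j)+|\sigma|\}.$$
Consider a text for $L\in\mathcal L$. By (2), the index of $L$ is eligible precisely when all of $L$ has appeared. Every other index is eventually ineligible. Lemma 4 gives $u(\mathcal L,\mathcal H)=0$.

If $\mathcal H$ is class-preserving, an eligible $H_j$ contains $c_a$ and is thus a member of block $a$. By (2) it equals $\mathrm{content}(\sigma)$. So the learner is conservative and strong-monotonic.

*Proof of* (b). For any $n$, let $G=\{e<n:\varphi_e\text{ is total}\}$, so that $b_G$ is total. Define a space $\mathcal H^{n,G}$ as follows.

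- The even index $p(i,k)$ denotes the largest member of block $(n,G,i,k)$. To decide whether it contains $x\in J_s$, run the process of that block through stage $s$.
- The odd indices list all other members of $\mathcal L$ without repetition. A member $D_m$ of a block $(n,G,i,k)$ is listed when $D_{m+1}$ appears. Members of blocks with other first two coordinates are listed when they appear.

This is a one-one class-preserving hypothesis space.

Suppose that $M_k$ learns $\mathcal L$ in $\mathcal H^{n,G}$, that $i\ge k$, and that block $(n,G,i,k)$ never expires. If Step 1 of round $m$ never ended, then $D_m$ would be the largest member of the block. Its only index would be $p(i,k)$, contradicting $(*)$. Step 2 also ends by $(*)$, since $D_m$ then has an odd index.

So all rounds are completed, $p(i,k)$ is the unique index of $D_i$, and the final $\sigma$ lies in $\mathrm{SEQ}(D_i)$. Therefore
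$$M_k\text{ has at least $i$ U-shapes on some text for }D_i. \tag{3}$$
If $i\ge1$, then $M_k$ is not monotonic either. It conjectures $D_i$ on a sequence from $\mathrm{SEQ}(D_0)$, and by $(*)$ it conjectures $D_0$ on an extension in $\mathrm{SEQ}(D_0)$. This violates monotonicity for the target $D_i$.

If $z\notin P$, choose $n$ with $V_n$ coinfinite. Each $e<n$ outside $G$ has only finitely many $e$-stages. So for every $k$ there are arbitrarily large $i$ such that $(n,G,i,k)$ never expires. This proves (b). ∎

The lower bound is sharp. Counting quantifiers in the definition does not show this directly, so we first replace convergence by a weaker condition.

**Theorem 13.** *For each $k\in\mathbb N$, the set of indices of decision procedures for indexed families with $u(\mathcal L)\le k$ is $\Pi^0_4$-complete. In particular, prescribed non U-shaped learnability and prescribed decisive learnability are $\Pi^0_4$-complete. So is conservative learnability in all class-preserving spaces.*

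**Proof.** Hardness follows from Theorem 12 and Remark 3. For the upper bound, let $\mathcal H$ be a one-one hypothesis space. We claim that $u(\mathcal L,\mathcal H)\le k$ iff there is a total recursive $M$ such that, whenever $H_j=L_i$ and $\sigma\in\mathrm{SEQ}(L_i)$,

(A) the conjectures of $M$ along $\sigma$ pass from $j$ to another index at most $k$ times, and

(B) $M(\sigma\tau)=j$ for some $\tau\in\mathrm{SEQ}(L_i)$.

A learner for $\mathcal L$ with at most $k$ U-shapes satisfies both conditions.

Conversely, given $M$, run the following process for each $j$. It keeps a sequence $\rho\in\mathrm{SEQ}(H_j)$, initially empty, and a switch, initially off. While off, it searches for an extension of $\rho$ in $\mathrm{SEQ}(H_j)$ on which $M$ conjectures $j$. While on, it searches for one on which $M$ conjectures another index. Each success replaces $\rho$ by the extension and flips the switch. After being turned off $k+1$ times, the switch stays off. So every process eventually settles.

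Declare $j$ eligible on $\sigma$ if, after $|\sigma|$ steps of its process, the switch is on and
$$\mathrm{content}(\rho)\subseteq\mathrm{content}(\sigma)\subseteq H_j.$$
Consider a text for $L\in\mathcal L$. The switch of the index of $L$ is turned off at most $k$ times by (A), and it ends on by (B). This gives condition (a) of Lemma 4.

If another index $j$ were eligible infinitely often, its switch would end on with $\mathrm{content}(\rho)\subseteq L\subseteq H_j$. By (B), $M$ conjectures the index of $L$ on some extension of $\rho$ in $\mathrm{SEQ}(L)$. The switch would therefore be turned off again, a contradiction. So Lemma 4 proves the claim.

Totality of $M$ and the universally quantified conditions (A) and (B) are $\Pi^0_2$, so the existence of $M$ is $\Sigma^0_3$. The statement "$\varphi_e$ decides a one-one hypothesis space for $\mathcal L$" is $\Pi^0_3$. Hence the assertion that every such $e$ has a suitable $M$ is $\Pi^0_4$. By Remark 3 it is equivalent to $u(\mathcal L)\le k$, also for finite classes. Being a decision procedure for an indexed family is a further $\Pi^0_2$ condition.

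Requiring the space to be class-preserving is again $\Pi^0_3$. With $k=0$ and Remark 3, this gives the last assertion. ∎

Angluin's condition asserts the existence of a uniformly r.e. family of tell-tales, and is $\Sigma^0_4$. So is any condition asserting the existence of a recursive object with a $\Pi^0_3$ property. By Theorem 13, no such condition characterizes prescribed non U-shaped learning.

In Theorem 7, a prescribed learner needs to know only the indices of finitely many fixed languages, besides a decision procedure for the space. The same is true in the examples of [13] which separate prescribed from uniform learning. In general such advice is insufficient, even with an oracle for the halting problem.

**Theorem 14.** *There is an indexed family $\mathcal L$ with $u(\mathcal L)=0$ and the following property. Let $E_1,\ldots,E_m\in\mathcal L$. Let $f$ be a total function such that $M_{f(e,j_1,\ldots,j_m)}$ learns $\mathcal L$ without U-shapes in $\mathcal H$ whenever $\varphi_e$ decides a hypothesis space $\mathcal H$ for $\mathcal L$ with $H_{j_1}=E_1,\ldots,H_{j_m}=E_m$. Then $\mathbb K'\le_T f$.*

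**Proof.** Use the construction of Theorem 12, where $t\in V_n$ iff, for every $e<n$, either $t$ is not an $e$-stage or there is a later $e$-stage. These sets are uniformly r.e. and cofinite, so $u(\mathcal L)=0$.

Choose $n_0$ larger than the first coordinates of the blocks containing $E_1,\ldots,E_m$, and such that $V_{n_0}\ne\mathbb N$. For $n\ge n_0$ let $\lambda(n)=\max(\mathbb N-V_n)\ge1$. This number bounds all $e$-stages of the nontotal $\varphi_e$ with $e<n$.

For $n\ge n_0$ and any $G\subseteq\{0,\ldots,n-1\}$, we can compute an index for the procedure describing $\mathcal H^{n,G}$, which may be partial if $G$ is the wrong guess. We can also compute the odd indices which it assigns to $E_1,\ldots,E_m$. Let $h(n)$ be the maximum, over all $G$, of the value of $f$ on these data. Then $h\le_T f$.

For the correct $G$, no block $(n,G,\lambda(n),k)$ expires. By (3), no $M_k$ with $k\le\lambda(n)$ learns $\mathcal L$ in $\mathcal H^{n,G}$ without U-shapes. Hence $h(n)>\lambda(n)$.

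It follows that $\varphi_e$ is total iff there is an $e$-stage above $h(n_0+e+1)$. So totality is r.e. in $f$. The complement of $\mathbb K$ is many-one reducible to totality, whence $\mathbb K\le_T f$. The same equivalence now shows that $f$ decides totality, which has the degree of $\mathbb K'$. ∎

## 5 Monotonic Learning

By Theorem 12, monotonic learnability in all class-preserving spaces is $\Pi^0_4$-hard. When all hypothesis spaces are allowed, the demand is so strong that it has an explicit description. The necessity proof refines the method of [13, Theorems 17, 19 and 20], in which a conjectured hypothesis is continued by a diagonal set.

**Theorem 15.** *Let $\mathcal L=\{L_0,L_1,\ldots\}$ be a one-one indexed family. Below, $F$ ranges over finite sets of indices, $r$ over recursive functions, $(D_i)$ over recursive sequences of canonically given finite sets $D_i\subseteq L_i$, and $A,B$ over $\mathcal L$.*

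(a) *$\mathcal L$ is prescribed monotonically learnable iff there are $F$, $r$ and $(D_i)$ such that*

- (a1) *if $i\notin F$ and $D_i\subseteq A$, then $A$ contains no $x>r(i)$;*
- (a2) *if $i\in F$ and $D_i\subseteq A\subseteq B$, then $L_i\cap B\subseteq A$.*

(b) *$\mathcal L$ is prescribed dual monotonically learnable iff there are $F$, $r$ and $(D_i)$ such that*

- (b1) *if $i\notin F$ and $D_i\subseteq A$, then $A$ contains every $x>r(i)$;*
- (b2) *if $i,i'\in F$, $L_{i'}\subsetneq L_i$ and $D_i\subseteq A$, then $L_i-L_{i'}\subseteq A$.*

*Moreover, one can compute from $\mathcal L$ a single hypothesis space such that, for both criteria, learnability in this space implies prescribed learnability.*

**Proof.** *Necessity.* Let $X$ agree with $L_i$ at all $\langle i,2y\rangle$ and disagree with it at all $\langle i,2y+1\rangle$. Then $X$ is recursive, and no finite variant of $X$ or of $\overline X$ belongs to $\mathcal L$.

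Row $\langle i,n\rangle$ of $\mathcal H$ copies $L_i$ unless it is *spoilt*. A row spoilt at stage $s$ copies $X$ or $\overline X$ on all $x\ge s$. For all $e\le i$, simulate $M_e$ on the successive initial segments of a text for $L_i$ computed from $i$. Dovetail these simulations, one step per stage. When the simulation for $(e,i)$ finds a conjecture which is an unspoilt row $\langle i,n\rangle$, it spoils this row. It uses $X$ the first time, $\overline X$ the second time and $X$ the third time, and then stops.

For each $i$, only finitely many rows $\langle i,n\rangle$ are spoilt. The remaining ones are exactly the indices of $L_i$.

Let $M_e$ learn $\mathcal L$ in $\mathcal H$, and put $F=\{i:i<e\}$. For $i\notin F$, the simulation for $(e,i)$ must spoil three rows, since $M_e$ converges to a row which is never spoilt. Let $r(i)$ be the stage of the third spoiling, and let $D_i$ be the data read by then.

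At each $x>r(i)$, the three rows have values $1,0,1$ or $0,1,0$. So, on data from $D_i$, the learner both removes $x$ from a hypothesis and adds $x$ to one. If $D_i\subseteq A$, monotonicity therefore forces $x\notin A$, and dual monotonicity forces $x\in A$. This gives (a1) and (b1), respectively.

The finitely many $D_i$ with $i\in F$ can be chosen noneffectively. For (a2), take $\sigma\in\mathrm{SEQ}(L_i)$ on which $M_e$ conjectures $L_i$, and let $D_i=\mathrm{content}(\sigma)$. If $D_i\subseteq A\subseteq B$, then by $(*)$ the learner conjectures $A$ on an extension of $\sigma$ in $\mathrm{SEQ}(A)$. Monotonicity for $B$ gives $L_i\cap B\subseteq A$.

For (b2), consider each $i'\in F$ with $L_{i'}\subsetneq L_i$. By $(*)$ there is a sequence in $\mathrm{SEQ}(L_i)$ along which $M_e$ conjectures first $L_{i'}$ and later $L_i$. Let $D_i$ be the union of the contents of these sequences. Dual monotonicity for $A\supseteq D_i$ gives $L_i\subseteq L_{i'}\cup A$.

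*Sufficiency.* Let $\mathcal H$ be any hypothesis space, and fix indices in it for the $L_i$ with $i\in F$. Enlarge the corresponding $D_i$ so that, for $i,i'\in F$, the inclusion $D_i\subseteq L_{i'}$ implies $L_i\subseteq L_{i'}$. This preserves the conditions.

Call $L_i$ with $i\in F$ the *candidate* for a finite set $C$ if $D_i\subseteq C\subseteq L_i$. There is at most one candidate. Along a text the candidates increase under inclusion, and on a text for $L_i$ with $i\in F$ they converge to $L_i$. Below, $C$ is the content of the input and $t$ is its length.

(a) If $C=L_i$ for some $i\le t$ outside $F$, output the least $j$ such that $H_j$ agrees with $C$ up to $r(i)+t$. This test is decidable by (a1), and such a $j$ exists. Otherwise output the fixed index of the candidate, or ? if there is none.

For $i\notin F$, the set $L_i$ is finite, and the first rule converges to its least index. On a text for $L_i$ with $i\in F$, the first rule eventually does not apply. This follows from (a1) if $L_i$ is infinite, and from the one-one indexing if it is finite. So the learner succeeds.

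For monotonicity, let $B$ be the target, and note that every conjecture contains the current data. A conjecture $j$ made by the first rule satisfies $H_j\cap B=C$ by (a1), so $H_j\cap B$ lies in all later conjectures. A candidate $L_i$ lies in all later candidates. If it is followed by a conjecture $j$ made by the first rule on content $A\in\mathcal L$, then $D_i\subseteq A\subseteq B$. By (a2), $L_i\cap B\subseteq A\subseteq H_j$.

(b) If $D_i\subseteq C$ for some $i\le t$ outside $F$, take the least such $i$. Output the least $j\le t$ such that $H_j$ agrees with $C$ up to $r(i)$ and contains all $x$ with $r(i)<x\le t$, or ? if there is no such $j$. If there is no such $i$, output the fixed index of the candidate, or ? if there is none.

Let $B$ be the target. Once the first rule applies, it applies forever. By (b1), its conjectures are subsets of $B$. The chosen $i$ and the data up to $r(i)$ stabilize, so these conjectures converge to the least index of $B$. If the first rule never applies, then $B=L_i$ for some $i\in F$, and the candidates converge to $B$.

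A change to a subset of $B$ cannot violate dual monotonicity. Every other change is from a candidate $L_{i'}$ to a larger candidate $L_i$ with $D_i\subseteq B$, and is covered by (b2).

Finally, the necessity proof used only one space, computed from $\mathcal L$. This gives the last assertion. ∎

Both conditions of Theorem 15 are $\Sigma^0_3$. Together with Theorems 7 and 13, this settles the characterization problem for the four criteria of prescribed learning for which [13] gave only partial conditions.
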